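\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,mathtools,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\co}{co}

\title{On When Discrete-Time Polytopic LPV Embeddings Are Worst-Case Lossless for Continuous Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discrete-time polytopic linear parameter-varying system with $n$ states and a constant input matrix $B$, and let $n-\rank B\geqslant 2$. We prove that, if each time-invariant nonlinear plant embedded in some neighborhood of the polytope is globally stabilized by its own continuous, possibly dynamic and time-varying, state feedback, then one gain-scheduled law stabilizes all plants in a possibly smaller neighborhood. A gain-free hierarchy of matrix inequalities is therefore an exact test for this nonlinear property. For exponential stabilization and generic polytopes with at least $n+2$ vertices, no neighborhood is needed. The bound on $n-\rank B$ is sharp: below it, the exact test is stabilizability of the frozen systems.
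\end{abstract}

\section{Introduction}
A discrete-time linear time-invariant (LTI) system $x_{k+1}=Ax_k+Bu_k$ is stabilizable precisely when the linear matrix inequality (LMI)
\begin{equation}\label{eq:lti}
S-ASA^\top+BB^\top\succ0
\end{equation}
has a solution $S\succ0$. Using poly-quadratic (poly-Q) Lyapunov functions~\cite{Daafouz2001}, Meijer, Dolk and Heemels~\cite{Meijer2026} extended this gain-free test to polytopic linear parameter-varying (LPV) systems
\begin{equation}\label{eq:lpv}
x_{k+1}=A(p_k)x_k+Bu_k,\qquad A(\pi)=\sum_{i\in\cN}\pi_iA_i .
\end{equation}
Here, $x_k\in\R^n$, $u_k\in\R^m$ and $\cN=\{1,\dots,N\}$. We let $p_k$ range over the entire unit simplex $\PP\subset\R^N$, and we call $d\coloneqq n-\rank B$ the number of unactuated directions.

The stabilizability notion in~\cite{Meijer2026} lets the gain depend on the whole parameter sequence, and the controller obtained there uses $p_{k+1}$. For an exogenous parameter such preview is seldom available. However, one of the main uses of~\eqref{eq:lpv} is to represent a nonlinear plant whose parameter is a known function of the state~\cite{Rugh2000}.

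\begin{defn}\label{dfn:embedded}
Let $\varepsilon\geqslant0$. The plant
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k)+Bu_k
\end{equation}
is said to be $\varepsilon$-embedded in~\eqref{eq:lpv}, if $f(x)=(A(\eta(x))+\Delta(x))x$ for continuous maps $\eta\colon\R^n\to\PP$ and $\Delta\colon\R^n\to\R^{n\times n}$ with $\|\Delta(x)\|\leqslant\varepsilon$ for all $x$. It is said to be analytic, if $\eta$ and $\Delta$ are real analytic.
\end{defn}

A controller that knows $f$ can compute all future parameters that result from its inputs. LPV design discards this knowledge and treats $p_k$ as arbitrary, which is a well-known source of conservatism. This raises a basic question. Which test on~\eqref{eq:lpv} decides whether all plants that it represents can be stabilized, if each plant may have its own controller? One may expect the answer to be much weaker than the existence of a gain-scheduled controller.

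Existing converse results do not settle this. Norms characterize stability of linear inclusions~\cite{Molchanov1989}. Stabilizability of LPV and switched systems is characterized by polyhedral functions~\cite{Blanchini2003,Blanchini2007} and by path-dependent LMIs~\cite{Lee2006,Lee2009}, and controller memory does not enlarge it~\cite{Lima2026}. These stabilizability results all concern \emph{one} controller that faces an \emph{unknown} parameter sequence. For compact sets of LTI plants, individual stabilizability does imply simultaneous stabilizability, by switching among finitely many gains~\cite{Shakouri2026}, but that argument relies on linearity and compactness of the family.

In this paper, we answer the question for continuous state-feedback controllers, with arbitrary memory and time dependence.
\begin{itemize}
\item For $d\geqslant2$, knowing the plant is of no use in the worst case. If~\eqref{eq:lpv} cannot be exponentially stabilized by gain scheduling, then for every $\varepsilon>0$ there is an analytic $\varepsilon$-embedded plant on which every continuous controller has an unbounded trajectory. This gives an exact gain-free test (Theorem~\ref{thm:test}).
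\item For $d\geqslant 2$, gain scheduling also approaches the best worst-case decay rate. For generic polytopes with $N\geqslant n+2$, this holds even with $\varepsilon=0$ (Theorem~\ref{thm:rate}).
\item For $d\leqslant1$, the exact test is instead stabilizability of all frozen pairs $(A(\pi),B)$ (Theorem~\ref{thm:one}).
\end{itemize}
To our knowledge, these statements are new. The plants that we construct can be exponentially stabilizable by discontinuous feedback (Example~\ref{ex:main}), so the obstruction is topological. Unlike the classical obstructions based on degree and homology~\cite{Brockett1983,Coron1990}, it uses a non-abelian fundamental group.

\medskip\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\co$ for the convex hull, $\bm e_i$ for the $i$-th vertex of $\PP$ and $\bar{\bm e}$ for its barycenter. A map $\kappa$ is homogeneous if $\kappa(sx)=s\kappa(x)$ for $s\geqslant0$. Paths are continuous maps on $[0,1]$, and $\mathbb N=\{0,1,\dots\}$.

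\section{Stabilization of embedded plants}
In this section, we specify the admissible controllers and the two design problems to be compared.

\subsection{Controller notion}
\begin{defn}
A continuous controller for~\eqref{eq:plant} is a rule $u_k=\upsilon_k(x_0,\dots,x_k)$, $k\in\mathbb N$, in which each $\upsilon_k$ is continuous. It has rate $\gamma>0$, if there is a constant $M$ such that $\|x_k\|\leqslant M\gamma^k\|x_0\|$ for all $x_0\in\R^n$ and $k\in\mathbb N$.
\end{defn}
This covers continuous static, dynamic and time-varying feedback, including feedback that simulates the plant over any finite horizon. No growth bound is imposed. The only property used in our lower bounds is that each $x_k$ depends continuously on $x_0$.

\subsection{Plantwise stabilizability notion}
\begin{defn}\label{dfn:plantwise}
The system~\eqref{eq:lpv} is said to be plantwise stabilizable, if there is an $\varepsilon>0$ such that each analytic $\varepsilon$-embedded plant admits a continuous controller under which every trajectory is bounded.
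\end{defn}
Asking only for boundedness, and only for analytic plants, makes our necessary conditions stronger. Our sufficient conditions give exponential convergence for all continuous plants. The margin $\varepsilon$ reflects that strict Lyapunov inequalities tolerate small perturbations. We return to it in Remark~\ref{rem:margin}.

\subsection{Gain-scheduling notion}
A gain-scheduled law has the form
\begin{equation}\label{eq:gs}
u_k=\sum_{i\in\cN}(p_k)_i\,\kappa_i(x_k)
\end{equation}
with continuous homogeneous $\kappa_i\colon\R^n\to\R^m$. On an embedded plant it is applied with $p_k=\eta(x_k)$. For a seminorm $V$ on $\R^n$, define the seminorm $\cT V$ by
\[
\cT V(x)\coloneqq\max_{i\in\cN}\inf_{u\in\R^m}V(A_ix+Bu),
\]
and let
\begin{equation}\label{eq:rho}
\rho\coloneqq\inf\{\gamma>0\mid \cT V\leqslant\gamma V\text{ for some norm }V\}.
\end{equation}
By Lemma~\ref{lem:gs} in the Appendix, $\rho$ is the infimum of the rates that a law~\eqref{eq:gs} can guarantee for~\eqref{eq:lpv} under arbitrary parameter sequences.

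\section{Main results}

\subsection{Plantwise stabilizability test}
\begin{thm}\label{thm:test}
Let $d\geqslant2$. The system~\eqref{eq:lpv} is plantwise stabilizable, if and only if there are an integer $L\geqslant1$ and matrices $S_s\succ0$, $s\in\cN^L$, such that
\begin{equation}\label{eq:lmi}
S_{i_1\dots i_L}-A_{i_L}S_{i_0\dots i_{L-1}}A_{i_L}^\top+BB^\top\succ0\quad\text{for all }i_0,\dots,i_L\in\cN.
\end{equation}
In that case, there are $\varepsilon>0$, $\gamma<1$ and a single law~\eqref{eq:gs} that has rate $\gamma$ on every $\varepsilon$-embedded plant, and on~\eqref{eq:lpv} for every parameter sequence.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:gs}(b), feasibility of~\eqref{eq:lmi} for some $L$ is equivalent to $\rho<1$.

\underline{Sufficiency:} If $\rho<1$, then Lemma~\ref{lem:gs}(a) provides the law~\eqref{eq:gs}. With $p_k=\eta(x_k)$, it is a continuous controller.

\underline{Necessity:} Let $\rho\geqslant1$ and $\varepsilon>0$. Choose $t>0$ with $t\max_i\|A_i\|\leqslant\varepsilon/2$. For the vertices $(1+t)A_i$, the number~\eqref{eq:rho} equals $(1+t)\rho>1$. Theorem~\ref{thm:rate}(b) below gives an analytic plant, $(\varepsilon/2)$-embedded in the scaled system, on which every continuous controller has an unbounded trajectory. This plant is $\varepsilon$-embedded in~\eqref{eq:lpv}, with perturbation $\Delta+tA(\eta)$.
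\end{proof}

For $N=1$, condition~\eqref{eq:lmi} is~\eqref{eq:lti}. For general $N$, LMIs of this type are known to characterize stabilizability under unknown switching~\cite{Lee2009}. The new content is that they remain necessary when the plant is time-invariant, deterministic and exactly known.

When the nonlinearity also involves the input, the common controller does not even need a scheduling variable.

\begin{cor}\label{cor:robust}
Let $\bar A_i\in\R^{\nu\times\nu}$ and $\bar B_i\in\R^{\nu\times m}$, $i\in\cN$, with $\nu\geqslant2$. Let $\mathcal H_\varepsilon$ be the class of plants $z_{k+1}=h(z_k,v_k)$, with input $v_k$ and continuous $h$, such that
\[
\dist\big(h(z,v),\co\{\bar A_iz+\bar B_iv\}_{i\in\cN}\big)\leqslant\varepsilon\|(z,v)\|\quad\text{for all }z,v.
\]
Suppose that, for some $\varepsilon>0$, each plant in $\mathcal H_\varepsilon$ admits a continuous controller under which every trajectory $(z_k,v_k)$ is bounded. Then, for some $\varepsilon'>0$, one continuous feedback $v=\kappa(z)$ globally exponentially stabilizes all plants in $\mathcal H_{\varepsilon'}$.
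\end{cor}
\begin{proof}
Let $x=(z,v)$, $A_i=\left[\begin{smallmatrix}\bar A_i&\bar B_i\\0&0\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$, so that $d=\nu$. The first block $h$ of an $\varepsilon$-embedded plant belongs to $\mathcal H_\varepsilon$. At time $k$, the value $z_{k+1}=h(x_k)$ is known and $u_k$ assigns $v_{k+1}$ freely. Running the controller for $h$ from the initial state $z_1$ thus shows that~\eqref{eq:lpv} is plantwise stabilizable. Hence $\cT V\leqslant\gamma V$ for a norm $V$ and some $\gamma\in(0,1)$.

The norm $\bar V(z)\coloneqq\min_vV(z,v)$ then satisfies $\bar V(\bar A_iz+\bar B_iv)\leqslant\gamma V(z,v)$ for all $i$. As in the proof of Lemma~\ref{lem:gs}(a), there is a continuous homogeneous $\kappa$ with $V(z,\kappa(z))\leqslant\gamma^{-1/2}\bar V(z)$. For every plant in $\mathcal H_{\varepsilon'}$, we obtain $\bar V(h(z,\kappa(z)))\leqslant(\gamma^{1/2}+C\varepsilon')\bar V(z)$ with a fixed constant $C$. It remains to take $\varepsilon'$ small.
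\end{proof}

\subsection{Worst-case decay rate}
In this subsection and the next, $d\geqslant2$ and $\Pi\in\R^{2\times n}$ is a matrix with $\Pi\Pi^\top=I$ and $\Pi B=0$. The following condition is needed only for $\varepsilon=0$.

\begin{assum}\label{asm:rich}
For every $x\neq0$, the points $\Pi A_1x,\dots,\Pi A_Nx\in\R^2$ are not collinear.
\end{assum}
The assumption fails exactly when $\lambda^\top\Pi(A_i-A_1)x=0$, $i=2,\dots,N$, for some unit vectors $\lambda$ and $x$. These are $N-1$ independent linear conditions on $(A_1,\dots,A_N)$, and $(\lambda,x)$ ranges over a compact manifold of dimension $n$. For $N\geqslant n+2$, the assumption therefore holds outside a closed set of measure zero.

\begin{thm}\label{thm:rate}
Let $d\geqslant2$. Suppose that $\varepsilon>0$, or that $\varepsilon=0$ and Assumption~\ref{asm:rich} holds. Then there is an analytic $\varepsilon$-embedded plant such that
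\begin{enumerate}
\item[(a)] no continuous controller has a rate $\gamma<\rho$;
\item[(b)] if $\rho>1$, every continuous controller has a trajectory with $\|x_k\|\geqslant\rho^k$ for all $k\in\mathbb N$.
\end{enumerate}
Both properties persist if $f$ is changed by a continuous function of supremum norm at most $1/2$.
\end{thm}

The proof rests on the next proposition, which is established in Section~\ref{sec:emulation}. It says that a continuous scheduling map can carry out a discontinuous switching strategy along at least one trajectory, whichever continuous controller is used.

\begin{prop}\label{prop:emulation}
Let $O_1,\dots,O_N$ be an open cover of $\R^n$ and let $F_1,\dots,F_N\colon\R^n\to\R^n$ be continuous. There are continuous maps $\sigma\colon\R^n\to\PP$ and $\psi\colon\R^n\to\R^2$, with $\|\psi\|\leqslant5$, that have the following property. Let $R>0$ and let $f$ be continuous with
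\begin{equation}\label{eq:match}
\Big\|\Pi f(x)-\Pi\sum_{i\in\cN}\sigma_i(x)F_i(x)-\psi(x)\Big\|\leqslant1\quad\text{whenever }\|x\|\geqslant R.
\end{equation}
Then, for every continuous controller for~\eqref{eq:plant} and every $\bar x\in\R^n$, there is a closed-loop trajectory with $\|x_0-\bar x\|\leqslant4$ such that, for all $k\in\mathbb N$,
\begin{equation}\label{eq:emulate}
\min_{j\leqslant k}\|x_j\|\geqslant R\quad\Longrightarrow\quad \sigma(x_k)=\bm e_i\text{ and }x_k\in O_i\text{ for some }i\in\cN.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\underline{Construction:} Take the seminorm $W$ of Lemma~\ref{lem:gs}(c). Since $\cT W\geqslant\rho W$ and seminorms are continuous, the sets
\[
O_i\coloneqq\{x\mid\inf_uW(A_ix+Bu)>\rho W(x)-1\}
\]
form an open cover of $\R^n$. For a radius $R$ chosen below, let
\[
t(x)\coloneqq\frac{R}{\max\{R,\|x\|\}},\qquad F_i(x)\coloneqq A\big((1-t(x))\bm e_i+t(x)\bar{\bm e}\big)x .
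\]
Take $\sigma$ and $\psi$ from Proposition~\ref{prop:emulation}, and put $\eta^0\coloneqq(1-t)\sigma+t\bar{\bm e}$. All entries of $\eta^0$ are at least $t/N$, and $\sum_i\sigma_i(x)F_i(x)=A(\eta^0(x))x$.

If $\varepsilon>0$, choose $R=10/\varepsilon$, $\eta^*=\eta^0$ and $\Delta^*(x)=\Pi^\top\psi(x)x^\top/\max\{R,\|x\|\}^2$. Then $\|\Delta^*\|\leqslant\varepsilon/2$.

If $\varepsilon=0$, consider the map $\zeta\mapsto\Pi\sum_i\zeta_iA_ix$ on $\{\zeta\in\R^N\mid\sum_i\zeta_i=0\}$. By Assumption~\ref{asm:rich}, it is onto $\R^2$ for $x\neq0$. Its minimum-norm right inverse $Q(x)$ is continuous in $x\neq0$ and satisfies $\|Q(x)\|\leqslant C_1/\|x\|$ for a constant $C_1$. Choose $R=6NC_1$, $\Delta^*=0$ and
\[
\eta^*(x)=\eta^0(x)+\min\{1,\|x\|^2/R^2\}\,Q(x)\psi(x).
\]
The last term extends continuously by zero to $x=0$. Its entries sum to zero and its norm is at most $5t(x)/(6N)$.

In both cases, $\eta^*$ takes values in $\PP$ and has positive entries. The map $f^*(x)\coloneqq(A(\eta^*(x))+\Delta^*(x))x$ makes the left-hand side of~\eqref{eq:match} vanish for $\|x\|\geqslant R$. Moreover, $f^*(x)-A(\sigma(x))x$ is bounded, because $t(x)\|x\|\leqslant R$.

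We now apply Lemma~\ref{lem:whitney} to $\eta^*$, within the affine hull of $\PP$, and, if $\varepsilon>0$, to $\Delta^*$. A sufficiently small tolerance function yields an analytic $\varepsilon$-embedded plant whose map is everywhere within $1/2$ of $f^*$. It thus suffices to prove (a) and (b) for any continuous $f$ with $\|f-f^*\|\leqslant1$.

\underline{Lower bounds:} Such an $f$ satisfies~\eqref{eq:match}, and $\|f(x)-A(\sigma(x))x\|\leqslant C-1$ for a constant $C$. Fix a continuous controller and $\bar x$, and take the trajectory of Proposition~\ref{prop:emulation}. As long as $\min_{j\leqslant k}\|x_j\|\geqslant R$, it follows from~\eqref{eq:emulate} and $W\leqslant\|\cdot\|$ that
\begin{equation}\label{eq:growth}
W(x_{k+1})\geqslant W(A_ix_k+Bu_k)-(C-1)\geqslant\rho W(x_k)-C .
\end{equation}
Let $\bar x=s\hat x$, where $W(\hat x)=\|\hat x\|=1$ and $s>0$, so that $W(x_0)\geqslant s-4$.

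For (a), we may assume $\rho>0$. Fix $k$. For all large $s$, induction on~\eqref{eq:growth} gives $\|x_j\|\geqslant W(x_j)\geqslant\rho^js-C'\geqslant R$ for $j\leqslant k$, where $C'$ depends on $k$ but not on $s$. A controller with rate $\gamma$ thus satisfies $\rho^ks-C'\leqslant M\gamma^k(s+4)$. Letting $s\to\infty$ gives $\rho^k\leqslant M\gamma^k$ for every $k$, so $\gamma\geqslant\rho$.

For (b), take $s\geqslant4+C/(\rho-1)+\max\{R,1\}$. Induction on~\eqref{eq:growth} gives $W(x_k)-C/(\rho-1)\geqslant\rho^k\max\{R,1\}$ for all $k$.
\end{proof}

By Lemma~\ref{lem:gs}(a), every rate above $\rho$ is attained by gain scheduling when $\varepsilon$ is small enough, so the bound in (a) is sharp. In particular, under Assumption~\ref{asm:rich}, all plants $x_{k+1}=A(\eta(x_k))x_k+Bu_k$ with continuous $\eta$ admit exponentially stabilizing continuous controllers if and only if~\eqref{eq:lmi} is feasible for some $L$.

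\subsection{Emulation of a switching strategy}\label{sec:emulation}
A continuous scheduling map must pass through transition layers between the vertices, and a controller can steer the state into these layers. We arrange the layers so that this cannot be done continuously for a whole disc of initial states. Three familiar ideas enter: the commutator words of picture-hanging puzzles~\cite{Demaine2014}, their iteration as in Alexander's horned sphere~\cite{Alexander1924}, and the storage of information in residues modulo a lattice~\cite{Chen2001}. For the elementary homotopy theory used, see~\cite{Hatcher2002}.

Let $\D\subset\R^2$ be the closed disc of radius $4$ about the origin, with base point $(4,0)$. For a finite set $J$, let $Y_J$ consist of copies $\D_j$, $j\in J$, of $\D$, glued at their base points. We write $[w,j]$ for the point $w$ of $\D_j$ and set $|[w,j]|\coloneqq\|w\|$. The boundary circles form a graph $\partial Y_J$, whose fundamental group is free with one generator $a_j$ per circle. Let $\cC$ be a nonempty finite set and let $\X$ be the unit simplex in $\R^{\cC}$.

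\begin{lem}\label{lem:selector}
There are a base-point-preserving loop $\omega\colon\partial\D\to\partial Y_\cC$, not null-homotopic in $\partial Y_\cC$, and a continuous map $\Phi\colon\D\times\X\to Y_\cC$ such that
\begin{enumerate}
\item[(a)] $\Phi(w,\mu)=\omega(4w/\|w\|)$ whenever $\|w\|\geqslant1$;
\item[(b)] if $\Phi(w,\mu)=[w',c]$ with $\|w'\|<4$, then $\mu_c>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Identify $\cC$ with $\{1,\dots,|\cC|\}$. Put $g_1=a_1$ and $g_c=g_{c-1}a_cg_{c-1}^{-1}a_c^{-1}$. The word $g_{|\cC|}$ is reduced and nonempty, and it becomes trivial when any one generator is set to the identity. Let $\omega$ represent this word, and define $\Phi$ for $\|w\|\geqslant1$ by (a).

For nonempty $J\subseteq\cC$, let $\X_J$ be the face of $\X$ supported on $J$, and let $Z_J\coloneqq\partial Y_\cC\cup\bigcup_{c\in J}\D_c$. The loop $\omega$ is null-homotopic in $Z_J$. Contracting the discs shows that $Z_J$ is homotopy equivalent to a connected graph. Hence every map from a sphere of dimension at least two into $Z_J$ extends over the ball.

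Let $\mathbb B$ be the closed unit disc. We extend $\Phi$ over $\mathbb B\times\X_J$, with values in $Z_J$, by induction on $|J|$. For $|J|=1$, use a null-homotopy of $\omega$. For $|J|\geqslant2$, the set $\mathbb B\times\X_J$ is a ball of dimension $|J|+1\geqslant3$. On its boundary $(\partial\mathbb B\times\X_J)\cup(\mathbb B\times\partial\X_J)$, the map is already defined and takes values in $Z_J$, so it extends. Taking $J$ to be the support of $\mu$ gives (b).
\end{proof}

Whenever $\Phi$ lands inside a disc, it has selected one element of the support of $\mu$. The next lemma shows that, for some initial condition, all successive selections succeed, even under bounded errors.

\begin{lem}\label{lem:survival}
Let $\mu_k\colon\D\to\X$ and $\delta_k\colon\D\to\R^2$, $k\in\mathbb N$, be continuous with $\|\delta_k\|\leqslant1$. There are $\theta\in\D$ and sequences $c_k\in\cC$ and $w_k\in\R^2$, with $w_0=\theta$, such that
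\begin{equation}\label{eq:survival}
\|w_k\|\leqslant1\quad\text{and}\quad\Phi(w_k,\mu_k(\theta))=[w_{k+1}-\delta_k(\theta),c_k]\quad\text{for all }k\in\mathbb N.
\end{equation}
\end{lem}
\begin{proof}
Let $\chi\colon\D\to[0,1]$ be continuous, equal to $1$ for $\|w\|\leqslant2$ and to $0$ for $\|w\|\geqslant3$. Define $\Psi_k\colon Y_{\cC^k}\times\D\to Y_{\cC^{k+1}}$ by
\[
\Psi_k([w,s],\theta)\coloneqq[w'+\chi(w')\delta_k(\theta),(s,c)],\quad\text{where }[w',c]=\Phi(w,\mu_k(\theta)).
\]
The first entry lies in $\D$, and the value is the base point whenever $w$ or $w'$ is the base point. Hence $\Psi_k$ is well defined and continuous. Let $H_0$ be the identity of $\D=Y_{\cC^0}$, and let $H_{k+1}(\theta)\coloneqq\Psi_k(H_k(\theta),\theta)$.

On $\partial Y_{\cC^k}$, the map $\Psi_k$ does not depend on $\theta$. It sends the circle $s$, by a copy of $\omega$, into the circles $(s,c)$, $c\in\cC$. The induced homomorphism thus maps the generators $a_s$ to nontrivial elements of distinct free factors of the fundamental group of $\partial Y_{\cC^{k+1}}$. These elements have infinite order, so the homomorphism is injective by the normal form in a free product. By induction, the loop $H_k|_{\partial\D}$ is not null-homotopic in $\partial Y_{\cC^k}$.

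It follows that $H_k$ attains the center of some disc, since otherwise radial projection would extend this loop to a map $\D\to\partial Y_{\cC^k}$. The compact sets $\Theta_k\coloneqq\{\theta\in\D\mid|H_k(\theta)|\leqslant1\}$ are therefore nonempty. By Lemma~\ref{lem:selector}(a), $|H_k(\theta)|>1$ implies $|H_{k+1}(\theta)|=4$, so $\Theta_{k+1}\subseteq\Theta_k$.

Take $\theta\in\bigcap_k\Theta_k$ and write $H_k(\theta)=[w_k,(c_0,\dots,c_{k-1})]$. At each step, $w_{k+1}=w'+\chi(w')\delta_k(\theta)$ has norm at most one. This forces $\|w'\|\leqslant2$, so $\chi(w')=1$ and~\eqref{eq:survival} holds.
\end{proof}

It remains to store $w_k$ in the plant state, in two directions that the input does not act on directly.

\begin{proof}[Proof of Proposition~\ref{prop:emulation}]
\underline{Construction:} The lattice $\Lambda\coloneqq4\mathbb Z^2$ is the union of the cosets $\Lambda_\alpha\coloneqq4\alpha+8\mathbb Z^2$, $\alpha\in\{0,1\}^2$. Let $\cC\coloneqq\cN\times\{0,1\}^2$ and, for $c=(i,\alpha)$, let
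\[
U_c\coloneqq\{x\in O_i\mid\dist(\Pi F_i(x),\Lambda_\alpha)<3\}.
\]
These open sets cover $\R^n$, because every point of $\R^2$ is within $2\sqrt2<3$ of $\Lambda$. For $x\in U_c$, the point $q_c(x)\in\Lambda_\alpha$ nearest to $\Pi F_i(x)$ is unique and locally constant in $x$. Let $\mu\colon\R^n\to\X$ be a continuous partition of unity with $\mu_c=0$ outside $U_c$.

On the closed set $E\coloneqq\{x\mid\dist(\Pi x,\Lambda)\leqslant1\}$, there is a unique continuous $w(x)$ with $\|w(x)\|\leqslant1$ and $\Pi x-w(x)\in\Lambda$. Let
\[
E_c\coloneqq\{x\in E\mid\Phi(w(x),\mu(x))=[w',c]\text{ for some }w'\text{ with }\|w'\|\leqslant2\}.
\]
These finitely many sets are closed and pairwise disjoint, and $w'=w'(x)$ is continuous on each of them. By Lemma~\ref{lem:selector}(b), $E_c\subseteq U_c$. On $E_c$, with $c=(i,\alpha)$, define
\[
\sigma(x)\coloneqq\bm e_i,\qquad\psi(x)\coloneqq q_c(x)-\Pi F_i(x)+w'(x),
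\]
so that $\|\psi(x)\|<5$. Extend both maps to $\R^n$ by Tietze's theorem, followed by nearest-point projection onto $\PP$ and onto the closed disc of radius $5$, respectively.

\underline{Verification:} Let $\delta(x)$ be the projection onto the closed unit disc of the vector inside the norm in~\eqref{eq:match}. Then $\delta$ is continuous, and
\begin{equation}\label{eq:write}
\Pi f(x)=q_c(x)+w'(x)+\delta(x)\quad\text{for }x\in E_c\text{ with }\|x\|\geqslant R.
\end{equation}
Let $q\in\Lambda$ be nearest to $\Pi\bar x$. For $\theta\in\D$, let $x_k(\theta)$ be the closed-loop trajectory from
\[
x_0(\theta)\coloneqq\bar x+\Pi^\top(q-\Pi\bar x+\theta).
\]
Each $x_k(\cdot)$ is continuous. Apply Lemma~\ref{lem:survival} to $\mu_k\coloneqq\mu\circ x_k$ and $\delta_k\coloneqq\delta\circ x_k$, and write $x_k$ for the trajectory at the resulting $\theta$. Since $\|\theta\|\leqslant1$, we have $\|x_0-\bar x\|\leqslant4$. Also, $\Pi x_0-w_0=q\in\Lambda$.

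Suppose that $\Pi x_k-w_k\in\Lambda$. Then $x_k\in E$ and $w(x_k)=w_k$. By~\eqref{eq:survival}, $x_k\in E_{c_k}$ and $w'(x_k)=w_{k+1}-\delta(x_k)$. In particular, $\sigma(x_k)=\bm e_i$ and $x_k\in O_i$, where $i$ is the first component of $c_k$. If also $\|x_k\|\geqslant R$, then $\Pi B=0$ and~\eqref{eq:write} give $\Pi x_{k+1}-w_{k+1}=q_{c_k}(x_k)\in\Lambda$. Induction proves~\eqref{eq:emulate}.
\end{proof}

\subsection{Test for at most one unactuated direction}
The construction above needs two unactuated directions. With fewer, the exact test changes.

\begin{thm}\label{thm:one}
Let $d\leqslant1$. The system~\eqref{eq:lpv} is plantwise stabilizable, if and only if $(A(\pi),B)$ is stabilizable for every $\pi\in\PP$. In that case, for some $\varepsilon>0$, every $\varepsilon$-embedded plant admits a continuous controller with a rate below one.
\end{thm}
\begin{proof}
\underline{Necessity:} Suppose that $(A(\pi),B)$ is not stabilizable, and let $\varepsilon>0$. For small $t>0$, the LTI plant $((1+t)A(\pi),B)$ is $\varepsilon$-embedded and has an uncontrollable eigenvalue of modulus greater than one.

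\underline{Sufficiency:} If $d=0$, the input can cancel $f$. Let $d=1$, and use orthonormal coordinates $x=(z,v)\in\R\times\R^{n-1}$ in which the range of $B$ is $\{z=0\}$. Then $u_k$ assigns $v_{k+1}$ freely, and $z_{k+1}=a(x_k)z_k+b(x_k)^\top v_k$. The pair $(a(x),b(x))$ lies in the closed $\varepsilon$-neighborhood $\mathcal G$ of the set of first rows of the matrices $A(\pi)$. This set is compact and convex.

By the Hautus test and compactness, we can choose $\varepsilon>0$ and $\gamma\in(0,1)$ such that $(a,0)\in\mathcal G$ implies $|a|<\gamma$. Lemma~\ref{lem:minimax}, applied to $\pm(a+b^\top K)$, gives $K_0,K_1\in\R^{n-1}$ with
\[
a+b^\top K_0<\gamma\quad\text{and}\quad a+b^\top K_1>-\gamma\quad\text{for all }(a,b)\in\mathcal G .
\]
For $t\in[0,1]$, let $K_t\coloneqq(1-t)K_0+tK_1$ and $r(z,t)\coloneqq a(x)+b(x)^\top K_t$ at $x=(z,K_tz)$. The function $r$ is continuous, $|r|\leqslant\Gamma$ for some $\Gamma\geqslant1$, and $r(z,0)<\gamma$ and $r(z,1)>-\gamma$.

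Given $z\in\R$ and $\bm t\in[0,1]^T$, consider $z_1=z$ and $z_{j+1}=r(z_j,t_j)z_j$, $j=1,\dots,T$. Call step $j$ bad if $|r(z_j,t_j)|\geqslant\gamma$. Call $\bm t$ \emph{good} for $z$ if no step is bad, and \emph{fair} if at most one step is bad. Both conditions are open in $(z,\bm t)$. We prove two claims by induction on $T$.

\emph{Claim 1. For every path $z(s)$, there is a path $(s(\tau),\bm t(\tau))$ in $[0,1]\times[0,1]^T$, with $s(0)=0$ and $s(1)=1$, such that $\bm t(\tau)$ is good for $z(s(\tau))$.}

Let $T=1$ and $g(s,t)\coloneqq r(z(s),t)$. Choose $\beta\in(0,\gamma)$ with $g(s,0)\leqslant\gamma-\beta$ and $g(s,1)\geqslant\beta-\gamma$ for all $s$. Divide $[0,1]^2$ into equal closed squares on each of which $g$ varies by less than $\beta$. Color a square black if $|g|\geqslant\gamma$ somewhere on it, and white otherwise. On black squares $|g|>\gamma-\beta$, so $g$ has constant sign along any black path. Such a path cannot join $t=0$ to $t=1$. By Lemma~\ref{lem:hex}, a white path joins $s=0$ to $s=1$, as required. For $T>1$, apply this case to the first step, apply the induction hypothesis to the resulting path of values $z_2$, and compose the reparametrizations.

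\emph{Claim 2. For fixed $z$, any two good sequences $\bm t,\bm t'$ are joined by a path of fair sequences.}

For $T=1$, every sequence is fair. For $T>1$, let $\ell(s)\coloneqq(1-s)t_1+st_1'$. Claim~1, applied with horizon $T-1$ to the path $r(z,\ell(s))z$, gives a path $(s(\tau),\bm q(\tau))$. Along $(\ell(s(\tau)),\bm q(\tau))$, only the first step can be bad. The endpoints $(t_1,\bm q(0))$ and $(t_1',\bm q(1))$ are good. Keeping their first entries fixed, the induction hypothesis joins them to $\bm t$ and $\bm t'$ through fair sequences.

By Claim~1, each $z$ has a good sequence. By openness, $\R$ is thus a locally finite union of consecutive closed intervals, on each of which one sequence is good. At each common endpoint, join the two sequences by the path of Claim~2. By compactness, this entire path is fair for all nearby $z$, so it can be traversed while $z$ crosses a short interval. This gives a continuous map $z\mapsto\bm t(z)$ such that $\bm t(z)$ is fair for $z$.

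Choose $T$ with $\Gamma\gamma^{T-1}<1$. At times $k=0,T,2T,\dots$, the controller computes $z_{k+1}$ from $x_k$ and sets $\bm t=\bm t(z_{k+1})$. It then assigns $v_{k+j}=K_{t_j}z_{k+j}$ for $j=1,\dots,T$. This controller is continuous and gives $|z_{k+T+1}|\leqslant\Gamma\gamma^{T-1}|z_{k+1}|$. Since $|r|\leqslant\Gamma$, $K_t$ is bounded and $|z_1|$ is at most a constant times $\|x_0\|$, it has a rate below one.
\end{proof}

\subsection{Preview and poly-Q stabilizability}
We now return to the gains of~\cite{Meijer2026}. We call~\eqref{eq:lpv} \emph{stabilizable with preview}, if there are $T\geqslant1$ and $\alpha\in(0,1)$ such that, for all $p_0,\dots,p_{T-1}$ and $x_0$, some input gives $\|x_T\|\leqslant\alpha\|x_0\|$. This holds whenever a gain depending on the whole parameter sequence is uniformly asymptotically stabilizing. The classical fixed-point method for quasi-linear controllability~\cite{Davison1970} shows that discontinuous controllers can exploit this property. We record the argument for comparison.

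\begin{prop}\label{prop:preview}
If~\eqref{eq:lpv} is stabilizable with preview, then, for some $\varepsilon>0$, every $\varepsilon$-embedded plant is globally exponentially stabilized by a static, possibly discontinuous, feedback.
\end{prop}
\begin{proof}
Let $\mathcal A_\varepsilon$ be the closed $\varepsilon$-neighborhood of $A(\PP)$, and let $\beta\in(\alpha,1)$. For $x_{k+1}=G_kx_k+Bu_k$, the condition $\|x_T\|<\beta$ is convex in the input and open in $(\bm G,x_0)$. For small $\varepsilon$, compactness and a partition of unity give a continuous input $\bm u(\bm G,x_0)$ that satisfies it for all $\bm G\in\mathcal A_\varepsilon^T$ and $\|x_0\|=1$. Extend this input homogeneously in $x_0$.

For fixed $x_0$, the map $\bm G\mapsto(A(\eta(x_k))+\Delta(x_k))_{k<T}$ sends $\mathcal A_\varepsilon^T$ continuously into itself. By Brouwer's theorem it has a fixed point, which gives a trajectory of~\eqref{eq:plant}. Repeating this yields trajectories with $\|x_k\|\leqslant M\beta^{k/T}\|x_0\|$.

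For $\gamma\in(\beta^{1/T},1)$, the function $J(x_0)\coloneqq\inf_{\bm u}\sum_k\gamma^{-k}\|x_k\|$ therefore satisfies $\|x\|\leqslant J(x)\leqslant M'\|x\|$ and $\inf_uJ(f(x)+Bu)=\gamma(J(x)-\|x\|)$. For each $x$, select $u$ with $J(f(x)+Bu)\leqslant\gamma J(x)$.
\end{proof}

\begin{exmp}\label{ex:main}
Let $x=(z,v)\in\R^d\times\R^d$ and
\[
z_{k+1}=a_kz_k+v_k,\qquad v_{k+1}=u_k,\qquad a_k\in[-2,2].
\]
The inputs $u_0=-a_1z_1$ and $u_1=0$ give $x_2=0$, so the system is stabilizable with preview. The seminorm $W(x)=\|z\|$ satisfies $\cT W(x)=\max_\pm\|v\pm2z\|\geqslant2W(x)$, and iterating this shows that $\rho\geqslant2$. Hence, no gain-scheduled law is stabilizing.

For $d=1$ and small $\varepsilon$, every $\varepsilon$-embedded plant nevertheless has a continuous stabilizer, by Theorem~\ref{thm:one}. For $d=2$ and small $\varepsilon>0$, Theorem~\ref{thm:rate} gives an analytic plant on $\R^4$ on which every continuous controller has a trajectory with $\|x_k\|\geqslant2^k$. By Proposition~\ref{prop:preview}, the same plant is globally exponentially stabilized by a discontinuous feedback.
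\end{exmp}

\begin{rem}\label{rem:margin}
For $\varepsilon=0$, Theorem~\ref{thm:rate} is false without some condition like Assumption~\ref{asm:rich}. Append a scalar state $w_{k+1}=0$ to the case $d=1$ of Example~\ref{ex:main}. The new system has $d=2$ and $\rho\geqslant2$. After one step, however, each $0$-embedded plant reduces to one covered by Theorem~\ref{thm:one}.
\end{rem}

Example~\ref{ex:main} shows that a certificate which uses preview need not imply plantwise stabilizability. The poly-Q certificate of~\cite{Meijer2026} does, because its preview can be removed.

\begin{cor}
If~\eqref{eq:lpv} is poly-Q stabilizable in the sense of~\cite{Meijer2026} on the full simplex $\PP$, then $\rho<1$. In particular, it is exponentially stabilized by a law~\eqref{eq:gs}, which does not use $p_{k+1}$.
\end{cor}
\begin{proof}
Poly-Q stabilizability provides $\bar P_j\succ0$ and $a_3>0$ such that, for all $i\in\cN$, $x\in\R^n$ and $\pi_+\in\PP$,
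\[
\inf_u\sum_{j\in\cN}(\pi_+)_j(A_ix+Bu)^\top\bar P_j(A_ix+Bu)\leqslant x^\top\bar P_ix-a_3\|x\|^2 .
\]
The sum is convex in $u$ and affine in $\pi_+$. By Lemma~\ref{lem:minimax}, the norm $V(x)=\max_j(x^\top\bar P_jx)^{1/2}$ satisfies $(\cT V(x))^2\leqslant V(x)^2-a_3\|x\|^2$.
\end{proof}

\begin{rem}
It is left open in~\cite{Meijer2026} whether the necessary vertex condition $\bar S_j-A_i\bar S_iA_i^\top+BB^\top\succ0$, $i,j\in\cN$, is sufficient for poly-Q stabilizability. It is not. For
\[
A_{1,2}=\begin{bmatrix}1&\pm1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\bar S_{1,2}=\begin{bmatrix}1&\mp1\\\mp1&3/2\end{bmatrix},
\]
its left-hand side is $\left[\begin{smallmatrix}1/2&\mp1\\\mp1&5/2\end{smallmatrix}\right]\succ0$, while $((A_1+A_2)/2,B)$ has the uncontrollable eigenvalue $1$. Replacing $A_i$ by $A_j$ in the vertex condition gives~\eqref{eq:lmi} with $L=1$, which does guarantee a stabilizing law~\eqref{eq:gs}.
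\end{rem}

\section{Conclusions}
For discrete-time polytopic systems with a constant input matrix, we determined exactly when all nonlinear plants embedded in a neighborhood of the polytope can be globally stabilized by continuous state feedback. The test is gain-scheduled stabilizability if there are at least two unactuated directions, and frozen stabilizability otherwise. These are worst-case statements: a particular plant may be stabilizable when the test fails, and our construction does not bound the derivatives of $f$. The corresponding questions for globally Lipschitz plants, for output feedback and in continuous time are not settled here.

\begin{thebibliography}{99}\small
\bibitem{Alexander1924} J.~W. Alexander. An example of a simply connected surface bounding a region which is not simply connected. \emph{Proc. Natl. Acad. Sci. USA}, 10:8--10, 1924.
\bibitem{Lima2026} T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.
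\bibitem{Blanchini2003} F.~Blanchini and S.~Miani. Stabilization of LPV systems: State feedback, state estimation, and duality. \emph{SIAM J. Control Optim.}, 42(1):76--97, 2003.
\bibitem{Blanchini2007} F.~Blanchini, S.~Miani, and C.~Savorgnan. Stability results for linear parameter varying and switching systems. \emph{Automatica}, 43(10):1817--1823, 2007.
\bibitem{Boyd1994} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Brockett1983} R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.
\bibitem{Chen2001} B.~Chen and G.~W. Wornell. Quantization index modulation: A class of provably good methods for digital watermarking and information embedding. \emph{IEEE Trans. Inf. Theory}, 47(4):1423--1443, 2001.
\bibitem{Coron1990} J.-M. Coron. A necessary condition for feedback stabilization. \emph{Syst. Control Lett.}, 14(3):227--232, 1990.
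\bibitem{Daafouz2001} J.~Daafouz and J.~Bernussou. Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties. \emph{Syst. Control Lett.}, 43(5):355--359, 2001.
\bibitem{Davison1970} E.~J. Davison and E.~G. Kunze. Some sufficient conditions for the global and local controllability of nonlinear time-varying systems. \emph{SIAM J. Control}, 8(4):489--497, 1970.
\bibitem{Demaine2014} E.~D. Demaine, M.~L. Demaine, Y.~N. Minsky, J.~S.~B. Mitchell, R.~L. Rivest, and M.~P\u{a}tra\c{s}cu. Picture-hanging puzzles. \emph{Theory Comput. Syst.}, 54(4):531--550, 2014.
\bibitem{Gale1979} D.~Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{Amer. Math. Monthly}, 86(10):818--827, 1979.
\bibitem{Hatcher2002} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{Hu2017} J.~Hu, J.~Shen, and D.~Lee. Resilient stabilization of switched linear control systems against adversarial switching. \emph{IEEE Trans. Autom. Control}, 62(8):3820--3834, 2017.
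\bibitem{Lee2006} J.-W. Lee. On uniform stabilization of discrete-time linear parameter-varying control systems. \emph{IEEE Trans. Autom. Control}, 51(10):1714--1721, 2006.
\bibitem{Lee2009} J.-W. Lee and P.~P. Khargonekar. Detectability and stabilizability of discrete-time switched linear systems. \emph{IEEE Trans. Autom. Control}, 54(3):424--437, 2009.
\bibitem{Meijer2026} T.~J. Meijer, V.~S. Dolk, and W.~P.~M.~H. Heemels. On poly-quadratic stabilizability and detectability of polytopic LPV systems. arXiv:2602.01337, 2026.
\bibitem{Molchanov1989} A.~P. Molchanov and Ye.~S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Syst. Control Lett.}, 13(1):59--64, 1989.
\bibitem{Rugh2000} W.~J. Rugh and J.~S. Shamma. Research on gain scheduling. \emph{Automatica}, 36(10):1401--1425, 2000.
\bibitem{Shakouri2026} A.~Shakouri, M.~Heidema, and H.~J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.
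\bibitem{Sion1958} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8(1):171--176, 1958.
\bibitem{Whitney1934} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36(1):63--89, 1934.
\end{thebibliography}

\section*{Appendix}
\appendix
\section{Existing technical lemmas}
The first lemma collects facts that are known in closely related forms; see~\cite{Blanchini2007,Lima2026} for (a), \cite{Lee2006,Lee2009} for (b), and the seminorm bounds of~\cite{Hu2017} for (c). We include a proof of the versions used here.

\begin{lem}\label{lem:gs}
Let $\rho$ be as in~\eqref{eq:rho}.
\begin{enumerate}
\item[(a)] For every $\gamma>\rho$, there are $\varepsilon>0$, a norm $V$ and continuous homogeneous maps $\kappa_i$ such that $V\big((A(\pi)+\Delta)x+B\sum_i\pi_i\kappa_i(x)\big)\leqslant\gamma V(x)$ for all $x\in\R^n$, $\pi\in\PP$ and $\|\Delta\|\leqslant\varepsilon$.
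\item[(b)] We have $\rho<1$ if and only if~\eqref{eq:lmi} has a positive-definite solution for some $L\geqslant1$.
\item[(c)] There is a seminorm $W$ with $\max_{\|x\|=1}W(x)=1$ and $\cT W\geqslant\rho W$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Take $\gamma'\in(\rho,\gamma)$ and a norm $V$ with $\cT V<\gamma'$ on $\{V=1\}$. For each $x$ on this sphere, the set of $u$ with $V(A_ix+Bu)<\gamma'$ is nonempty and convex, and each of its elements also works near $x$. A partition of unity gives a continuous selection $\kappa_i$, which we extend homogeneously. Convexity of $V$ gives the claim for small $\varepsilon$.

(b) Given a solution of~\eqref{eq:lmi}, let $V^*(\lambda)\coloneqq\max_s(\lambda^\top S_s\lambda)^{1/2}$. For some $\gamma<1$, we have $V^*(A_i^\top\lambda)\leqslant\gamma V^*(\lambda)$ for all $i$ and all $\lambda\in\ker B^\top$. The dual norm $V$ thus satisfies
\[
\inf_uV(A_ix+Bu)=\max\{\lambda^\top A_ix\mid B^\top\lambda=0,\ V^*(\lambda)\leqslant1\}\leqslant\gamma V(x).
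\]
Conversely, let $\cT V\leqslant\gamma V$ with $\gamma<1$. After slightly increasing $\gamma$, we may assume that the unit ball of $V$ is the absolutely convex hull of the columns of a matrix $X$ of full row rank. Then $A_iX+BU_i=XH_i$ for some $U_i$ and some $H_i$ with induced $1$-norm at most $\gamma$. Choose $L$ such that all products of $L+1$ matrices $H_i$ have spectral norm below one. With $G_l\coloneqq H_{i_L}\cdots H_{i_l}$, put $Z_{i_1\dots i_L}\coloneqq I+\sum_{l=1}^LG_lG_l^\top$. Then
\[
Z_{i_1\dots i_L}-H_{i_L}Z_{i_0\dots i_{L-1}}H_{i_L}^\top=I-G_0G_0^\top\succ0 .
\]
Let $S_s\coloneqq XZ_sX^\top\succ0$. Since $\lambda^\top A_iX=\lambda^\top XH_i$ for $\lambda\in\ker B^\top$, the matrix $S_{i_1\dots i_L}-A_{i_L}S_{i_0\dots i_{L-1}}A_{i_L}^\top$ is positive definite on $\ker B^\top$. By Lemma~\ref{lem:finsler}, dividing all $S_s$ by a large constant gives~\eqref{eq:lmi}.

(c) If $\rho=0$, take $W=\|\cdot\|$. Otherwise, fix $\gamma\in(0,\rho)$ and define the increasing sequence of norms $V_0=\|\cdot\|$, $V_{j+1}=\max\{\|\cdot\|,\gamma^{-1}\cT V_j\}$. Let $m_j\coloneqq\max_{\|x\|=1}V_j(x)$. If $m_j$ were bounded, then $V_j$ would converge, uniformly on the unit sphere, to a norm $V$ with $\cT V\leqslant\gamma V$. This contradicts $\gamma<\rho$, so $m_j\to\infty$.

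The functions $V_j/m_j$ are $1$-Lipschitz, so a subsequence converges to a seminorm $W_\gamma$ with maximum $1$ on the unit sphere. For all $x$ and $u_1,\dots,u_N$, we have $V_j(x)\leqslant\max\{\|x\|,\gamma^{-1}\max_iV_j(A_ix+Bu_i)\}$. Dividing by $m_j$ and passing to the limit gives $\gamma W_\gamma(x)\leqslant\max_iW_\gamma(A_ix+Bu_i)$. Let $\gamma\uparrow\rho$ along a sequence for which $W_\gamma$ converges, and then take the infimum over the $u_i$.
\end{proof}

\begin{lem}[{\cite{Whitney1934}}]\label{lem:whitney}
For continuous $g\colon\R^n\to\R^q$ and $\tau\colon\R^n\to(0,\infty)$, there is a real-analytic $\tilde g$ with $\|\tilde g(x)-g(x)\|<\tau(x)$ for all $x$.
\end{lem}

\begin{lem}[{\cite{Sion1958}}]\label{lem:minimax}
Let $\mathcal G\subset\R^q$ be nonempty, compact and convex. If $g\colon\R^m\times\mathcal G\to\R$ is continuous, convex in its first argument and concave in its second, then $\inf_u\max_yg(u,y)=\sup_y\inf_ug(u,y)$.
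\end{lem}

\begin{lem}[{\cite{Gale1979}}]\label{lem:hex}
Let a square be divided into a grid of equal closed squares, each black or white. Then the union of the black squares contains a path from bottom to top, or the union of the white squares contains a path from left to right.
\end{lem}

\begin{lem}[Finsler, see {\cite{Boyd1994}}]\label{lem:finsler}
If a symmetric matrix $Q$ is positive definite on $\ker B^\top$, then $Q+\mu BB^\top\succ0$ for all sufficiently large $\mu$.
\end{lem}

\end{document}
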